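# A Short Proof of the Valls–Leith Bound for Dual Subgradient Methods With Approximate Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Valls and Leith gave upper and lower bounds on the objective value of the averaged primal iterate of the dual subgradient method with constant step size $\alpha$. Their result covers convex problems over a bounded set that satisfy the Slater condition, and multipliers known up to an error proportional to $\alpha$. We prove it under the same hypotheses, with constants no larger, by making two substitutions in one telescoped inequality. The proof uses neither strong duality, nor a dual optimum, nor a bound on the dual iterates. An explicit multiple of a coordinate vector takes the place of the optimal multiplier.**

***Index Terms*—subgradient methods, approximate multipliers, Slater condition, primal averaging.**

## I. Introduction

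In this paper we give a short proof of the main theorem of Valls and Leith [1, Theorem 1]. The theorem concerns the dual subgradient method for a convex problem over a bounded set with a Slater point. The primal step uses a multiplier within distance $O(\alpha)$ of the dual iterate, where $\alpha$ is the step size. The conclusion is that after $k$ steps the objective value of the running average differs from the optimal value $f^\star$ by at most a term of order $\alpha$ plus a term of order $1/(\alpha k)$.

The lower bound is the delicate half, because the running average may be infeasible and so have cost below $f^\star$. The usual remedy is strong duality, which supplies one multiplier that lifts the Lagrangian to at least $f^\star$ at *every* point. However, the proof only needs this at *one* point, the running average, and the multiplier may depend on that point. Such a multiplier can be written down: put a fixed weight on the most violated constraint and zero on the others.

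Both bounds then follow from the basic inequality of the projected subgradient method. Testing it with the zero vector gives the upper bound, and testing it with three times the explicit multiplier gives the lower bound. The argument uses only convexity and the expansion of a square, and it relies on no result from the works cited below.

### A. Related Work

Finite-time bounds for primal averages with exact multipliers were obtained by Nedić and Ozdaglar [2]. They use strong duality, bound the level sets of the dual function, and then bound the dual iterates. The work in [1] follows this plan with approximate multipliers. Its theorem comes after three lemmas: bounded dual level sets, convergence of the multipliers to a ball, and a uniform bound on the multipliers together with feasibility. (The version of [1] available to us omits the appendix, so our comparison is with this chain of lemmas.) A variant with inexact primal steps appears in [3].

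Two shorter routes are known for exact multipliers. Neely [4] avoids the uniform bound on the iterates by taking a Lagrange multiplier from a separating hyperplane and solving a quadratic inequality for the queue length. The other route tests a bound on the Lagrangian over a ball whose radius is at least twice the norm of a dual optimum; see [5, Theorem 3.60], [6] and the recent survey [7]. This is the shortest route we know of and the closest to ours. To reach the theorem of [1] it needs three ingredients:

1. a telescoped subgradient inequality;
2. the strong duality theorem, with attainment of the dual optimum;
3. a bound on the dual optimum in terms of the Slater point.

We keep the first. We replace the other two, and with them the separating hyperplane theorem, by a single convex combination (Lemma 1).

The individual devices are not new. Restoring feasibility by moving towards a Slater point is the idea behind Robinson's error bound [8]. Lemma 1 is a form of the classical exact penalty principle; see Zangwill [9] and Bertsekas [10]. Lemma 2 is the standard subgradient inequality, familiar from regret analysis [11], with an added error term. A multiplier concentrated on the most violated constraint is used, for example, by Agarwal *et al.* [12]. Our contribution is to combine these into a proof of the theorem of [1] in which the dual problem never appears.

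### B. Notation

We write vectors in bold, $x^{(j)}$ for the $j$'th entry of $\boldsymbol{x}$, and $\boldsymbol{e}_j$ for the $j$'th coordinate vector of $\mathbb{R}^m$. The relations $\preceq$, $\succeq$, $\prec$ and the positive part $[\cdot]^+$ act entry by entry.

## II. Preliminaries

### A. Problem Setup

Let $C\subset\mathbb{R}^n$ be bounded and convex, let $f,g^{(1)},\dots,g^{(m)}:\mathbb{R}^n\to\mathbb{R}$ be convex, and put $\boldsymbol{g}=[g^{(1)},\dots,g^{(m)}]^T$. Problem $P$ is

$$\begin{aligned}\underset{\boldsymbol{z}\in C}{\text{minimise}}\quad & f(\boldsymbol{z})\\ \text{subject to}\quad & \boldsymbol{g}(\boldsymbol{z})\preceq\mathbf{0}.\end{aligned}$$

We assume that $P$ is feasible, write $f^\star$ for its optimal value, and set $\bar g:=\sup_{\boldsymbol{z}\in C}\|\boldsymbol{g}(\boldsymbol{z})\|_\infty$. Both numbers are finite, because the functions are continuous on $\mathbb{R}^n$ and $C$ is bounded.

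### B. Lagrange Penalty & Slater Condition

For $\boldsymbol{\theta}\succeq\mathbf{0}$ the Lagrangian

$$L(\boldsymbol{z},\boldsymbol{\theta}):=f(\boldsymbol{z})+\boldsymbol{\theta}^T\boldsymbol{g}(\boldsymbol{z})\tag{1}$$

is a convex function of $\boldsymbol{z}$.

**Assumption 1** (Slater condition)**.** *Some $\bar{\boldsymbol{z}}\in C$ satisfies $\boldsymbol{g}(\bar{\boldsymbol{z}})\prec\mathbf{0}$.*

Fix any such point and define

$$\upsilon:=\min_{j}\big(-g^{(j)}(\bar{\boldsymbol{z}})\big)>0,\qquad R:=\frac{f(\bar{\boldsymbol{z}})-f^\star}{\upsilon}\ge0.\tag{2}$$

The following lemma is our substitute for strong duality.

**Lemma 1** (Explicit Multiplier)**.** *Let Assumption 1 hold. For every $\boldsymbol{z}\in C$ there is a vector $\boldsymbol{\theta}\in\{\mathbf{0},R\boldsymbol{e}_1,\dots,R\boldsymbol{e}_m\}$ such that $L(\boldsymbol{z},\boldsymbol{\theta})\ge f^\star$.*

*Proof:* See Appendix A. ■

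## III. Subgradient Method With Approximate Multipliers

Fix $\alpha>0$, $\sigma_0\ge0$ and $\boldsymbol{\lambda}_1\in\mathbb{R}^m_+$. As in [1], we consider sequences that satisfy, for every $i\ge1$,

$$\boldsymbol{z}_i\in\arg\min_{\boldsymbol{z}\in C}L(\boldsymbol{z},\boldsymbol{\mu}_i),\tag{3}$$

$$\boldsymbol{\lambda}_{i+1}=[\boldsymbol{\lambda}_i+\alpha\boldsymbol{g}(\boldsymbol{z}_i)]^+,\tag{4}$$

where the approximate multipliers obey

$$\boldsymbol{\mu}_i\succeq\mathbf{0},\qquad\|\boldsymbol{\lambda}_i-\boldsymbol{\mu}_i\|_\infty\le\alpha\sigma_0\tag{5}$$

and are otherwise arbitrary. We write

$$\boldsymbol{z}_k^\diamond:=\frac1k\sum_{i=1}^k\boldsymbol{z}_i,\qquad\epsilon:=\alpha m\big(\bar g^2/2+\sigma_0\bar g\big).\tag{6}$$

The next lemma describes one step of the method.

**Lemma 2** (One Step)**.** *Let (3)–(5) hold. For every $\boldsymbol{\theta}\succeq\mathbf{0}$ and $i\ge1$,*

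$$L(\boldsymbol{z}_i,\boldsymbol{\theta})\le L(\boldsymbol{z}_i,\boldsymbol{\mu}_i)+\epsilon+\frac{\|\boldsymbol{\lambda}_i-\boldsymbol{\theta}\|_2^2-\|\boldsymbol{\lambda}_{i+1}-\boldsymbol{\theta}\|_2^2}{2\alpha}.\tag{7}$$

*Proof:* See Appendix B. ■

To state the main result in its original form we need the constants of [1, Lemmas 1 and 3]. In our notation they are

$$\mathcal{Q}:=R+\frac{m\epsilon}{\upsilon},\qquad\bar\lambda:=2\mathcal{Q}+\max\{\|\boldsymbol{\lambda}_1\|_2,\ \mathcal{Q}+\alpha m\bar g\}.\tag{8}$$

Here $m\epsilon$ is the quantity called $\delta$ in [1].

**Theorem 1.** *Consider problem $P$ under Assumption 1, and let (3)–(5) hold. Then for every $k\ge1$,*

$$-\frac{\epsilon}{2}-\frac{(\|\boldsymbol{\lambda}_1\|_2+3R)^2}{4\alpha k}\ \le\ f(\boldsymbol{z}_k^\diamond)-f^\star\ \le\ \epsilon+\frac{\|\boldsymbol{\lambda}_1\|_2^2}{2\alpha k}.\tag{9}$$

*In particular, the bound of [1, Theorem 1] holds:*

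$$-\frac{2m\bar\lambda^2}{\alpha k}-\frac{\alpha}{2}m(\bar g^2/2+\sigma_0\bar g)\ \le\ f(\boldsymbol{z}_k^\diamond)-f^\star\ \le\ \alpha m(\bar g^2+\sigma_0\bar g)+\frac{3m\bar\lambda^2}{2\alpha k}.\tag{10}$$

*Proof:* See Appendix C. ■

Observe that the coefficients of $1/(\alpha k)$ in (9) do not depend on $\alpha$, $\sigma_0$ or $\bar g$, and carry no factor $m$. The constant $\bar\lambda$ enters the proof only in its last line, as a number that is at least $\|\boldsymbol{\lambda}_1\|_2$ and at least $3R$.

## IV. Bounded Multipliers & Feasibility

In [1] the constant $\bar\lambda$ arises as a bound on the dual iterates, and it also controls the constraint violation. Theorem 1 needs neither fact. For completeness we show that the same two lemmas give both, again without strong duality.

**Proposition 1** (Feasibility, cf. [1, Lemma 3])**.** *Under the hypotheses of Theorem 1, for all $k\ge1$ and $j=1,\dots,m$,*

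$$\|\boldsymbol{\lambda}_k\|_2\le\bar\lambda,\qquad g^{(j)}(\boldsymbol{z}_k^\diamond)\le\frac{\bar\lambda}{\alpha k}.\tag{11}$$

*Proof:* See Appendix D. ■

The proof separates large from small multipliers, in the spirit of [2]. It also sums over a window of iterations, an idea used to bound multipliers in online optimisation [13].

## V. Conclusions

For convex problems over a bounded set with a Slater point, and multiplier errors of at most $\alpha\sigma_0$, both halves of the Valls–Leith bound come from one inequality. The test vector in that inequality can be chosen after the running average is known. An explicit vector with at most one non-zero entry therefore suffices, and no analysis of the dual problem is needed.

## Appendix

### A. Proof of Lemma 1

If $\boldsymbol{z}$ is feasible, take $\boldsymbol{\theta}=\mathbf{0}$. Otherwise let $h=g^{(j)}(\boldsymbol{z})>0$ be the largest entry of $\boldsymbol{g}(\boldsymbol{z})$. The point $(\upsilon\boldsymbol{z}+h\bar{\boldsymbol{z}})/(\upsilon+h)\in C$ is feasible, because by convexity each constraint there is at most $(\upsilon h-h\upsilon)/(\upsilon+h)=0$. By convexity of $f$,

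$$(\upsilon+h)f^\star\le\upsilon f(\boldsymbol{z})+hf(\bar{\boldsymbol{z}}),$$

which rearranges to $f^\star\le f(\boldsymbol{z})+Rh=L(\boldsymbol{z},R\boldsymbol{e}_j)$. ■

### B. Proof of Lemma 2

Since $|[a]^+-b|\le|a-b|$ for $b\ge0$, update (4) gives

$$\|\boldsymbol{\lambda}_{i+1}-\boldsymbol{\theta}\|_2^2\le\|\boldsymbol{\lambda}_i-\boldsymbol{\theta}\|_2^2+2\alpha(\boldsymbol{\lambda}_i-\boldsymbol{\theta})^T\boldsymbol{g}(\boldsymbol{z}_i)+\alpha^2m\bar g^2.$$

By (5), replacing $\boldsymbol{\lambda}_i$ with $\boldsymbol{\mu}_i$ changes the inner product by at most $\alpha m\sigma_0\bar g$, so

$$(\boldsymbol{\lambda}_i-\boldsymbol{\theta})^T\boldsymbol{g}(\boldsymbol{z}_i)\le L(\boldsymbol{z}_i,\boldsymbol{\mu}_i)-L(\boldsymbol{z}_i,\boldsymbol{\theta})+\alpha m\sigma_0\bar g.$$

Substitute this and divide by $2\alpha$. ■

### C. Proof of Theorem 1

For every feasible $\boldsymbol{z}$ we have $L(\boldsymbol{z}_i,\boldsymbol{\mu}_i)\le L(\boldsymbol{z},\boldsymbol{\mu}_i)\le f(\boldsymbol{z})$, so $L(\boldsymbol{z}_i,\boldsymbol{\mu}_i)\le f^\star$. Averaging (7) over $i=1,\dots,k$ and using convexity of $L(\cdot,\boldsymbol{\theta})$ gives

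$$L(\boldsymbol{z}_k^\diamond,\boldsymbol{\theta})-f^\star\le\epsilon+\frac{\|\boldsymbol{\lambda}_1-\boldsymbol{\theta}\|_2^2}{2\alpha k}\qquad\text{for all }\boldsymbol{\theta}\succeq\mathbf{0}.\tag{12}$$

Taking $\boldsymbol{\theta}=\mathbf{0}$ gives the upper bound in (9).

Now let $\boldsymbol{\theta}_0$ be the vector that Lemma 1 supplies for $\boldsymbol{z}_k^\diamond$. Since $L(\cdot,3\boldsymbol{\theta}_0)=3L(\cdot,\boldsymbol{\theta}_0)-2f$, taking $\boldsymbol{\theta}=3\boldsymbol{\theta}_0$ in (12) gives

$$2\big(f^\star-f(\boldsymbol{z}_k^\diamond)\big)\le L(\boldsymbol{z}_k^\diamond,3\boldsymbol{\theta}_0)-f^\star\le\epsilon+\frac{(\|\boldsymbol{\lambda}_1\|_2+3R)^2}{2\alpha k},$$

which is the lower bound in (9).

Finally, (10) follows from (9) and (6), because $\|\boldsymbol{\lambda}_1\|_2\le\bar\lambda$, $3R\le\bar\lambda$ and $m\ge1$. ■

### D. Proof of Proposition 1

Call an index $i$ *large* if $\|\boldsymbol{\mu}_i\|_1\ge R+\epsilon/\upsilon$. For a large index, (3) and (2) give

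$$L(\boldsymbol{z}_i,\boldsymbol{\mu}_i)\le L(\bar{\boldsymbol{z}},\boldsymbol{\mu}_i)\le f(\bar{\boldsymbol{z}})-\upsilon\|\boldsymbol{\mu}_i\|_1\le f^\star-\epsilon.$$

Fix $k$, and let $s\in\{1,\dots,k\}$ be the least index such that every $i$ with $s\le i<k$ is large. If $s<k$, let $\boldsymbol{x}$ be the average of $\boldsymbol{z}_s,\dots,\boldsymbol{z}_{k-1}$ and let $\boldsymbol{\theta}$ be the vector that Lemma 1 supplies for $\boldsymbol{x}$. Summing (7) over $s\le i<k$ and using convexity,

$$0\le2\alpha(k-s)\big(L(\boldsymbol{x},\boldsymbol{\theta})-f^\star\big)\le\|\boldsymbol{\lambda}_s-\boldsymbol{\theta}\|_2^2-\|\boldsymbol{\lambda}_k-\boldsymbol{\theta}\|_2^2.$$

Hence $\|\boldsymbol{\lambda}_k\|_2\le\|\boldsymbol{\lambda}_s\|_2+2R$, which also holds trivially when $s=k$.

If $s=1$, the right-hand side is at most $\bar\lambda$. If $s>1$, then $s-1$ is not large, so (4) and (5) give

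$$\|\boldsymbol{\lambda}_s\|_2\le\|\boldsymbol{\mu}_{s-1}\|_1+\alpha m\sigma_0+\alpha m\bar g\le R+2\epsilon/\upsilon+\alpha m\bar g.$$

Here we used $\alpha m\sigma_0\le\epsilon/\upsilon$, which holds because $\upsilon\le\bar g$. Therefore $\|\boldsymbol{\lambda}_k\|_2\le3\mathcal{Q}+\alpha m\bar g\le\bar\lambda$.

Lastly, (4) gives $\alpha\boldsymbol{g}(\boldsymbol{z}_i)\preceq\boldsymbol{\lambda}_{i+1}-\boldsymbol{\lambda}_i$. Summing and using convexity, $\alpha k\,\boldsymbol{g}(\boldsymbol{z}_k^\diamond)\preceq\boldsymbol{\lambda}_{k+1}-\boldsymbol{\lambda}_1\preceq\boldsymbol{\lambda}_{k+1}$. The second bound in (11) now follows from the first. ■
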